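# The risk of a stepwise Bayes estimator of a response function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose independent Bernoulli variables are observed at $n$ equally spaced points, with success probabilities given by a response function $\theta:[0,1]\to(0,1)$. Brown and Meeden estimate $\theta$ by a stepwise Bayes average over all partitions into $k+1$ blocks of at least $m$ points. We find the leading term of its risk under the sum of squared errors. If $\theta\equiv p$ and $m/(\log n)^2\to\infty$, it is $(k+1)p(1-p)$, the risk of a single fixed partition. If $\theta$ is Lipschitz, $k/n^{1/3}\to\infty$, $m/\log n\to\infty$ and $mk/n\to0$, it is $k+1$ times the harmonic mean of $\theta(1-\theta)$, and the risk is spread evenly over the unit interval. We obtain the corresponding formulas for all symmetric Beta priors on the step heights. When $m=O(\log n)$ the stepwise Bayes estimator can be inconsistent.

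**Contents**

1. Introduction
2. Notation for the problem and the estimators
3. The risk for a constant response function
4. The posterior distribution of the partition
5. The risk for a Lipschitz response function
6. Some examples
7. Final remarks

## 1. Introduction

A binary response function can be estimated by cutting the design into blocks and using the sample proportion on each block. Brown and Meeden (2012) average these estimators over all partitions with $k$ change points and at least $m$ points per block. Their weights are stepwise Bayes, which makes the average admissible. We ask what the averaging does to the risk. Averaging should reduce the variance, but the weights favor partitions which fit the noise, and this should increase it.

When the weights ignore the data, averaging reduces the variance by a constant factor; see Scott (1985) and Genuer (2012). For data dependent mixtures of least squares fits, Leung and Barron (2006) bound the risk with a remainder that is logarithmic in the number of models. For priors on step functions, Coram and Lalley (2006) prove consistency in binary regression, and Lian (2010) and van der Pas and Ročková (2017) give rates in normal regression. Watanabe (2009) finds exact constants for the Bayes prediction error in fixed analytic models with redundant parameters. We know of no such constant for a mixture of step functions with a growing number of free change points.

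We show that for constant $\theta$ and $m\gg(\log n)^2$ the two effects cancel to first order, for every $k$ and every prior on the partitions. We then treat Lipschitz $\theta$ with values in $(0,1)$, when $k\gg n^{1/3}$ and $\log n\ll m\ll n/k$. Let $v=\theta(1-\theta)$ and give the heights a Beta$(\alpha,\alpha)$ prior, with $\alpha=0$ standing for the stepwise Bayes estimator. Then the change points have limiting density proportional to $v^{2\alpha-1}$, and the risk has limiting density proportional to $v^{2\alpha}$. Thus the stepwise Bayes estimator places its steps so as to equalize its mean squared error.

Section 2 defines the estimators. Section 3 proves an identity which relates the risk to the number of blocks, and settles the constant case. Section 4 locates the blocks, and section 5 combines the two results. Section 6 has examples, including one of inconsistency for small $m$, and section 7 has some remarks.

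## 2. Notation for the problem and the estimators

Let $\theta:[0,1]\to(0,1)$ be Lipschitz, $x_i=i/n$ and $\theta_i=\theta(x_i)$. The observations $y_i$ are independent Bernoulli$(\theta_i)$. For an interval $B\subset\{1,\dots,n\}$, let $\ell_B$ be its size and $s_B$ its number of ones. Let $\bar y_B$ and $\bar\theta_B$ be the averages of the $y_i$ and the $\theta_i$ over $B$, and put $S_B=s_B-\ell_B\bar\theta_B$.

Write $K=k+1$. A partition $\gamma$ is given by $0=i_0<i_1<\dots<i_K=n$ and has blocks $(i_{j-1},i_j]$. The block containing $i$ is $B(i)$. Let $\Gamma(m,k)$ be the set of partitions whose blocks all have at least $m\ge2$ points.

Fix $\alpha\ge0$. For $\gamma\in\Gamma(m,k)$ put

$$\Pi(\gamma)\propto\prod_{B\in\gamma}c_{\ell_B}\,\mathrm{Beta}(s_B+\alpha,\ \ell_B-s_B+\alpha),\qquad 
\delta_i=\sum_\gamma\Pi(\gamma)\,\frac{s_{B(i)}+\alpha}{\ell_{B(i)}+2\alpha}.\tag{2.1}$$

For $\alpha>0$ we take $c_\ell=1$. Then $\delta$ is the Bayes estimator for a uniform prior on $\Gamma(m,k)$ and independent Beta$(\alpha,\alpha)$ heights.

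For $\alpha=0$ we take $c_\ell=(2\sum_{j<\ell}1/j)^{-1}$, the normalizing constant of the second stage prior of Brown and Meeden. A block on which $y$ is constant is a *run*. For $\alpha=0$ a run is given the factor $1/2$, and only the partitions with the greatest number of runs are kept. This is their stepwise Bayes estimator.

The letter $C$ denotes constants which depend only on $\theta$, $\alpha$ and, in section 5, a test function. We write $\rho=(\log n/m)^{1/2}$, and assume $\rho\to0$ until section 6. All statements are for large $n$. Let

$$G=\{S_B^2\le 8\ell_B\log n\text{ for all intervals }B\},$$

and let $G_i$ be the event that $y$ lies in $G$ for both values of its $i$th coordinate. By the inequality of Hoeffding (1963), all the bounds defining $G$ hold with $3$ in place of $8$, except with probability $2n^{-4}$. Hence $P(G_i^c)\le 2n^{-4}$.

On $G$ every block has $\bar y_B=\bar\theta_B+O(\rho)$, so there are no runs. Then, for every $\alpha\ge0$, there is a proper posterior under which $\gamma$ has law $\Pi$ and the heights $\eta_B$ are conditionally independent Beta$(s_B+\alpha,\ell_B-s_B+\alpha)$. We denote its expectation by $\langle\cdot\rangle$ and write $\eta_i=\eta_{B(i)}$, so that $\delta_i=\langle\eta_i\rangle$.

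## 3. The risk for a constant response function

We begin with an identity that holds for every $\theta$. It combines integration by parts, as in Stein (1981) and Watanabe (2009), with the familiar device of leaving out one observation.

Work on $G$. Let $\langle\cdot\rangle_i$ be the posterior with the $i$th factor of the likelihood omitted. Let $q_i$ and $V_i$ be the mean and variance of $\eta_i$ under it. These do not depend on $y_i$. Bayes' formula gives

$$\delta_i-q_i=\frac{(y_i-q_i)V_i}{q_i(1-q_i)}.\tag{3.1}$$

Given $\gamma$, the height $\eta_i$ has under $\langle\cdot\rangle_i$ a Beta law with mean $\bar y_{B(i)}+O(1/\ell_{B(i)})$ and variance $O(1/\ell_{B(i)})$. This mean is bounded away from $0$ and $1$. Hence so is $q_i$, and the law of $\gamma$ under $\langle\cdot\rangle_i$ is within constant factors of $\Pi$. With $e_B=1+S_B^2/\ell_B$ we therefore have, for every $\psi(\gamma)\ge0$,

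$$\langle\psi\rangle_i\le C\langle\psi\rangle,\qquad 
\langle\psi\,(\eta_i-\bar\theta_{B(i)})^2\rangle_i\le C\langle\psi\,e_{B(i)}/\ell_{B(i)}\rangle.\tag{3.2}$$

In the next lemma expectations are restricted to $G$.

**Lemma 3.1.** *For nonrandom numbers $g_B$ with $|g_B|\le C$,*

$$\sum_iE\,\frac{(q_i-\theta_i)\,\langle g_{B(i)}(\eta_i-\bar\theta_{B(i)})\rangle_i}{q_i(1-q_i)}=E\Big\langle\sum_{B\in\gamma}g_B\Big\rangle+O(\rho K).$$

*Proof.* Fix $\gamma$ and a block $B$, drop the subscript $B$, and let $f(\eta)=(\eta-\bar\theta)/(\eta(1-\eta))$. The derivative of $(\eta-\bar\theta)\eta^{s+\alpha-1}(1-\eta)^{\ell-s+\alpha-1}$ integrates to zero over $(0,1)$. This gives

$$\langle(\ell\eta-s)f(\eta)\mid\gamma\rangle=1+(\alpha-1)\langle(1-2\eta)f(\eta)\mid\gamma\rangle=1+O(\rho).$$

The last step holds because $\langle|f|\mid\gamma\rangle\le C(|\bar y-\bar\theta|+\ell^{-1/2})$. Put $U_i=g_{B(i)}(\eta_i-\bar\theta_{B(i)})/(\eta_i(1-\eta_i))$. Summing over the blocks,

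$$\sum_i\langle(\eta_i-y_i)U_i\rangle=\Big\langle\sum_Bg_B\Big\rangle+O(\rho K).$$

On $G_i$, the average of the $i$th term over $y_i$ is

$$\theta_i\frac{\langle\eta_i(\eta_i-1)U_i\rangle_i}{q_i}+(1-\theta_i)\frac{\langle(1-\eta_i)\eta_iU_i\rangle_i}{1-q_i}
=\frac{(q_i-\theta_i)\langle\eta_i(1-\eta_i)U_i\rangle_i}{q_i(1-q_i)}.$$

All the terms are bounded on $G$, so passing between $G$ and the $G_i$ costs $O(n^{-3})$ in total. □

Nothing so far has used the fact that the prior on the partitions is uniform.

**Theorem 3.1.** *Let $\theta\equiv p\in(0,1)$, $\alpha\ge0$ and $m/(\log n)^2\to\infty$. Then, uniformly over $k$ with $(k+1)m\le n$,*

$$E\sum_i(\delta_i-p)^2=(k+1)\,p(1-p)\,\Big\{1+O\Big(\frac{\log n}{\sqrt m}\Big)\Big\}.$$

*The same holds, uniformly, when any other prior on $\Gamma(m,k)$ replaces the uniform one.*

*Proof.* The complement of $G$ contributes $O(n^{-3})$, so we work on $G$. Take $g_B=1$ in Lemma 3.1. Since $q_i=p+O(\rho)$, we get $E\sum(q_i-p)^2=Kp(1-p)(1+O(\rho))$.

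By (3.2), $V_i\le C\rho^2$ and $\sum V_i\le C\langle\sum_Be_B\rangle\le CK\log n$. So (3.1) gives $\sum(\delta_i-q_i)^2\le CK(\log n)^2/m$. The triangle inequality completes the proof. □

## 4. The posterior distribution of the partition

For nonconstant $\theta$ we need to know where the blocks lie, and that their bias is negligible. In this section and the next, the prior on $\Gamma(m,k)$ is uniform and

$$k/n^{1/3}\to\infty,\qquad m/\log n\to\infty,\qquad mk/n\to0.\tag{4.1}$$

"With high probability" means with probability $1-o(1/n)$.

We first change the scale. Let $h_i=\kappa\,v(x_i)^{2\alpha-1}$, where $\kappa$ is chosen so that $\sum h_i=K$, and let $u_i=h_1+\dots+h_i$. Put $L=n/K$. Each $h_i$ is of order $1/L$, which tends to zero. The *length* of an interval $B$ is $\Delta_B=\sum_{i\in B}h_i$, which is of order $\ell_B/L$.

Let $\mathcal P$ be the set of all partitions into $K$ intervals. For $\gamma\in\mathcal P$ write $t_j=u_{i_j}$, $\Delta_j=t_j-t_{j-1}$ and

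$$\mu(\gamma)=\prod_{j=1}^K\Delta_j^{-1/2}\prod_{j=1}^{K-1}h_{i_j}.$$

With kl the Bernoulli Kullback–Leibler divergence, define

$$T_B=\ell_B\,\mathrm{kl}(\bar y_B,\bar\theta_B),\qquad D_B=\sum_{i\in B}\mathrm{kl}(\theta_i,\bar\theta_B),$$

$$A_B=\log^+(1/\Delta_B),\qquad Z_B=\ell_B^{-1/2}\max_{I\subset B}|S_I|,$$

where $I$ ranges over intervals. A partition or other family used as a subscript denotes a sum over its members. We have

$$T_B\le CZ_B^2,\qquad 2\sum_{i\in B}(\theta_i-\bar\theta_B)^2\le D_B\le C\ell_B^3/n^2.$$

Theorem 1 of Hoeffding (1963) gives $P(T_B\ge x)\le2e^{-x}$. Hence $Ee^{\beta T_B}\le(1+\beta)/(1-\beta)$ for $0<\beta<1$.

**Lemma 4.1.** *With high probability, every family $\mathcal F$ of $r\le K$ disjoint intervals satisfies*

$$\sum_{B\in\mathcal F}Z_B^2\le C(\sqrt{rK}+A_{\mathcal F}).$$

*Proof.* For each dyadic interval $J\subset\{1,\dots,n\}$ let $\xi_J=(S_J^2/\ell_J-3\log^+(L/\ell_J))_+$, and let $\Xi=\sum_J\xi_J^2$. Hoeffding's inequality gives

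$$P(\xi_J>x)\le2\min(1,\ell_J/L)^6e^{-2x}.$$

There are at most $KL/\ell$ dyadic intervals of size $\ell$, and their $\xi_J$ are independent. Hence $E\Xi\le CK$. By the Marcinkiewicz–Zygmund and Minkowski inequalities,

$$\|\Xi-E\Xi\|_6\le C\sum_{\ell=1,2,4,\dots}(KL/\ell)^{1/2}\min(1,\ell/L)\le C\sqrt K.$$

So $\Xi\le CK$ except with probability $O(K^{-3})=o(1/n)$.

An interval $I\subset B$ is a disjoint union of dyadic intervals $J$, at most two of each size. The weights $(\ell_J/\ell_B)^{1/2}$ have a bounded sum. The Cauchy–Schwarz inequality therefore gives

$$\frac{S_I^2}{\ell_B}\le C\sum_J\Big(\frac{\ell_J}{\ell_B}\Big)^{1/2}\frac{S_J^2}{\ell_J}\le C\Big\{1+A_B+\Big(\sum_{J\subset B}\xi_J^2\Big)^{1/2}\Big\}.$$

Summing over $\mathcal F$ gives the bound $C(r+A_{\mathcal F}+\sqrt{r\Xi})$. □

For the rest of this section we work on the intersection of this event with $G$. We fix $\beta<1$ so close to $1$ that, for all such families,

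$$T_{\mathcal F}\le\beta T_{\mathcal F}+(\sqrt{rK}+A_{\mathcal F})/8.\tag{4.2}$$

**Lemma 4.2.** *Uniformly over $\gamma\in\Gamma(m,k)$,*

$$\Pi(\gamma)\propto\mu(\gamma)\exp(T_\gamma-D_\gamma+R_\gamma),\qquad |R_\gamma|\le D_\gamma/2+o(K+A_\gamma).$$

*Proof.* Divide the factor for $B$ in (2.1) by the true likelihood of the observations in $B$. By Stirling's formula the result is

$$c_{\ell_B}(2\pi/\ell_B)^{1/2}\{\bar\theta_B(1-\bar\theta_B)\}^{\alpha-1/2}\exp\{T_B-D_B+M_B+O(\rho)\},$$

where $M_B=\sum_{i\in B}(y_i-\theta_i)(\operatorname{logit}\bar\theta_B-\operatorname{logit}\theta_i)$. For the $j$th block,

$$\ell_B^{-1/2}\{\bar\theta_B(1-\bar\theta_B)\}^{\alpha-1/2}=\kappa^{-1/2}h_{i_j}\Delta_j^{-1/2}e^{O(\ell_B/n)}.$$

Also $|\log(c_{\ell_B}/c_{\lceil L\rceil})|\le C(1+|\log\Delta_B|)/\log m$, and $\sum_B|\log\Delta_B|\le K+A_\gamma$. It remains to bound $M_\gamma$.

Summation by parts gives $|M_I|\le C\ell_I^{3/2}Z_I/n$ for any interval $I$. Let $L_0=\lceil n^{2/3}\rceil$. Split every block with more than $2L_0$ points into pieces with between $L_0$ and $2L_0$ points. There are at most $n^{1/3}=o(K)$ pieces, all of length at least $1$. By Lemma 4.1 their $Z_I^2$ sum to $o(K)$. For a block $B$ with pieces $I$,

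$$\Big|M_B-\sum_IM_I\Big|=\Big|\sum_IS_I(\operatorname{logit}\bar\theta_B-\operatorname{logit}\bar\theta_I)\Big|\le D_B/2+C\sum_IZ_I^2.$$

Finally, summing over all pieces and unsplit blocks,

$$\sum|M_I|\le C\Big(\sum\ell_I^3/n^2\Big)^{1/2}\Big(\sum Z_I^2\Big)^{1/2}\le Cn^{1/6}(K+A_\gamma)^{1/2}=o(K+A_\gamma).\qquad\square$$

For $\mathcal S\subset\mathcal P$ let $\Phi(\mathcal S)=\sum_{\gamma\in\mathcal S}\mu(\gamma)e^{T_\gamma}$. For $0<\varepsilon\le1/2$, let $\mathcal R_\varepsilon$ be the set of partitions with all lengths in $[\varepsilon,1/\varepsilon]$. For fixed $\varepsilon$, (4.1) implies that $\mathcal R_\varepsilon\subset\Gamma(m,k)$ and that $D_\gamma=o(K)$ on $\mathcal R_\varepsilon$. So by Lemma 4.2,

$$\Pi(\gamma)\le\frac{\mu(\gamma)\exp\{T_\gamma-D_\gamma/2+o(K+A_\gamma)\}}{\Phi(\mathcal R_\varepsilon)}.\tag{4.3}$$

Letting each $t_j$ range within $1/4$ of $j$ shows that $\Phi(\mathcal R_{1/2})\ge e^{-CK}$.

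We next control $A_\gamma$. If $\varphi\ge0$ is decreasing, then

$$\sum_{i'>i}h_{i'}\,\varphi(u_{i'}-u_i)\le\int_0^\infty\varphi.\tag{4.4}$$

Apply this to each block with $\varphi(x)=x^{-1/2}\max(1,x^{-1/4})e^{-x}$, and use $\sum\Delta_j=K$ and $h_n^{-1}=e^{o(K)}$. This gives $\sum_{\mathcal P}\mu e^{A_\gamma/4}\le e^{CK}$.

Different blocks of a partition have independent $T_B$. So by Markov's inequality, $\sum_{\mathcal P}\mu e^{\beta T_\gamma+A_\gamma/4}\le e^{CK}$ with high probability. Then (4.2) and (4.3) give $\langle e^{A_\gamma/9}\rangle\le e^{CK}$. Hence, for a constant $C_1$, with high probability

$$\langle A_\gamma\rangle\le C_1K,\qquad \Pi(A_\gamma>C_1K)\le e^{-K}.\tag{4.5}$$

Let $\mathcal A=\{\gamma\in\mathcal P:A_\gamma\le C_1K\}$. The next lemma removes very short and very long blocks by moving a small fraction of the change points. Write $\mathcal S^\lambda$ for the set of partitions which differ from some member of $\mathcal S$ in at most $\lambda K$ of the coordinates $i_j$.

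**Lemma 4.3.** *For every $\lambda>0$ there is an $\varepsilon>0$ such that, with high probability,*

$$\Phi(\mathcal S)\le e^{\lambda K}\Phi(\mathcal S^\lambda\cap\mathcal R_\varepsilon)\quad\text{for all }\mathcal S\subset\mathcal A.$$

*Proof.* Let $0<\zeta<1/12$. Constants $C$ below do not depend on $\zeta$. Choose positive integers $d_0<d_1$ such that $e^{-d}\le\zeta/d$ for $d\ge d_0$ and $\sum_{d=d_0}^{d_1}\zeta/d>C_1$.

Let $\gamma\in\mathcal A$. Since $\sum_{d\ge1}\#\{j:\Delta_j<e^{-d}\}\le A_\gamma$, there is a $d\in[d_0,d_1]$ for which at most $\zeta K/d$ blocks have length less than $e^{-d}$. Take the least such $d$, and call these blocks *short*.

We first arrange the blocks in groups. Give block $j$ the penalty $e^{-d}\Delta_j$, plus $2$ if it is short. The total penalty is at most $3\zeta K/d$. The *score* of a group of consecutive blocks is its number of blocks minus its penalty.

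Erase every change point which is an endpoint of a short block. Each resulting group has score at most $1$. As long as some group has a negative score, merge it with a neighbor by erasing the point between them. A neighbor exists because the total score is positive, and all scores remain at most $1$. At the end every score is in $[0,1]$. This has two consequences.

- In each group at most half the blocks are short, and the mean block length is in $[e^{-d}/2,e^d]$.
- At most $3\zeta K/d$ points have been erased. So the groups with more than one block contain $r\le6\zeta K/d$ blocks in all, including every short block.

The *type* of $\gamma$ is $(d,P,P')$, where $P$ is the set of indices of the erased points and $P'$ is that of the short blocks. There are at most $e^{C\sqrt\zeta K}$ types. Fix a type and the points which were not erased. The part of $\mu e^{T_\gamma}$ which can still vary is

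$$\prod_{j\in P}h_{i_j}\ \prod_j\Delta_j^{-1/2}e^{T_j},\tag{4.6}$$

where $T_j$ refers to block $j$ and the second product is over the $r$ blocks just described.

We bound the sum of (4.6) over partitions of this type. By Lemma 4.1, the blocks which are not short contribute a factor of at most $\exp C(rd+\sqrt{rK})\le e^{C\sqrt\zeta K}$. To the short blocks we apply (4.2). So the sum is at most $e^{C\sqrt\zeta K}h_n^{-1}\Omega$, where

$$\Omega=\sum\ \prod_{j\in P\cup\{K\}}h_{i_j}\prod_{j\in P'}\Delta_j^{-5/8}e^{\beta T_j}1\{\Delta_j\le1\}.$$

This last sum is over all increasing sequences $(i_j)_{j\in P\cup\{K\}}$ in $\{1,\dots,n\}$, with $i_0=0$. Both endpoints of a short block have indices in $P\cup\{0,K\}$. Hence $\Omega$ depends only on the type and the data, and not on the points we fixed.

Take the expectation of $\Omega$. Then sum over the $i_j$ with $j\in P'$, from right to left, using (4.4). Each short block contributes at most a constant. The remaining $r'\le3\zeta K+1$ points are ordered and contribute at most $K^{r'}/r'!$. Thus $E\Omega\le e^{C\sqrt\zeta K}$. By Markov's inequality, with high probability $\Omega\le e^{C\sqrt\zeta K}$ for all types at once.

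Now keep the fixed points and place the erased points differently. In a group with mean block length $\bar\Delta$, let each erased point range within $\bar\Delta/4$ of the position it would have under equal spacing. The new partitions lie in $\mathcal R_\varepsilon$ with $\varepsilon=e^{-d_1}/4$. The $h_i$ in each range sum to at least $\bar\Delta/4$, and $T_j\ge0$. So the sum of (4.6) over the new partitions is at least $e^{-Crd}\ge e^{-C\zeta K}$.

For a given type, different choices of the fixed points lead to different new partitions. Summing over the choices that occur in $\mathcal S$, and then over types, gives

$$\Phi(\mathcal S)\le e^{C\sqrt\zeta K}\,\Phi(\mathcal S^{3\zeta}\cap\mathcal R_\varepsilon).$$

Now take $\zeta$ small. □

On $\mathcal R_\varepsilon$ we can replace the data by a Brownian motion, and then rescale it. Coram and Lalley (2006) use an approximate self-similarity of the marginal likelihood when $k$ is proportional to $n$. Here Brownian scaling plays that part. Let

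$$\mathcal B_\tau=\{\gamma\in\mathcal P:\max_j|t_j-j|\ge\tau K\}.$$

**Lemma 4.4.** *For all $\tau>0$ and $\varepsilon\in(0,1/2]$ there is an $\varepsilon'>0$ such that, with probability tending to one,*

$$\Phi(\mathcal B_\tau\cap\mathcal R_\varepsilon)\le e^{-\tau^2K/2}\,\Phi(\mathcal R_{\varepsilon'}).$$

*Proof.* Put $\varepsilon_1=\varepsilon/2$, $\varepsilon_2=\varepsilon_1^2/2$ and $\varepsilon'=\varepsilon_2/2$. In this proof $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$.

*Step 1: passing to Brownian motion.* Define

$$X(u_i)=\sum_{l\le i}(h_l/v(x_l))^{1/2}(y_l-\theta_l),$$

and interpolate linearly. The $l$th summand has variance $h_l$ and is $O(L^{-1/2})$. Cut $[0,K]$ into $K$ cells at the $u_i$ nearest to the integers. The increments of $X$ in different cells are independent.

By the invariance principle for triangular arrays (Prokhorov, 1956), the increment process in a cell converges in law to Brownian motion. This is uniform over cells, because it holds along any sequence of cells. So in each cell the two processes can be coupled to be uniformly close in probability (Strassen, 1965). Their suprema have bounded fourth moments, so they are also close in mean square. Joining independent couplings gives a Brownian motion $W$ on $[0,K]$ such that

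$$\sum_c\operatorname{osc}_c(X-W)^2=o_P(K),\tag{4.7}$$

where $\operatorname{osc}_c$ is the oscillation on cell $c$.

We also use three elementary facts about $W$. With probability tending to one, $\sum_c\operatorname{osc}_c(W)^2\le CK$. Next, $\max_c\operatorname{osc}_c(W)^2=o_P(K)$. Finally, the squared moduli of continuity of $W$ on the cells, at scale $\max h_i$, sum to $o_P(K)$.

Let $\mathcal C_\varepsilon$ be the set of real sequences $0=t_0<\dots<t_K=K$ with all spacings $\Delta_j$ in $[\varepsilon,1/\varepsilon]$. Put

$$Q(t,W)=\sum_j\frac{(W(t_j)-W(t_{j-1}))^2}{\Delta_j}.$$

On $\mathcal C_{\varepsilon'/2}$ a block meets $O(1)$ cells and a cell meets $O(1)$ blocks. So there is a constant $H=H(\varepsilon)$ such that $Q(t,W)\le HK$ throughout this set, with probability tending to one. Define

$$\Psi(\mathcal T,W)=\int_{\mathcal T}\prod_j\Delta_j^{-1/2}\exp\{\tfrac12\min(Q(t,W),HK)\}\,dt_1\cdots dt_{K-1}.$$

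For a block $B$ of a partition $\gamma\in\mathcal R_{\varepsilon'}$, Taylor's formula gives

$$2T_B=(1+o(1))\frac{S_B^2}{\ell_B\bar\theta_B(1-\bar\theta_B)}.$$

By summation by parts, the increment of $X$ over $B$, divided by $\Delta_B^{1/2}$, equals $S_B/\{\ell_B\bar\theta_B(1-\bar\theta_B)\}^{1/2}+o(Z_B)$. Lemma 4.1 then shows that $2T_\gamma=Q(t,X)+o(K)$ at $t=(u_{i_j})$.

By (4.7) and the facts above, $2T_\gamma=Q(t,W)+o_P(K)$ uniformly over $\gamma\in\mathcal R_{\varepsilon'}$ and over $t$ in the box $\square_\gamma=\prod_{j<K}(u_{i_j-1},u_{i_j}]$. This box has volume $\prod_{j<K}h_{i_j}$. Therefore, uniformly on $\mathcal R_{\varepsilon'}$,

$$\mu(\gamma)e^{T_\gamma}=e^{o_P(K)}\,\Psi(\square_\gamma,W).\tag{4.8}$$

The boxes are disjoint. Those of $\mathcal R_\varepsilon$ lie in $\mathcal C_{\varepsilon_1}$, and those of $\mathcal R_{\varepsilon'}$ cover $\mathcal C_{\varepsilon_2}$.

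*Step 2: concentration.* Let $\Lambda(W)=\log\Psi(\mathcal C_{\varepsilon_2},W)$. For each $t$, the function $Q(t,\cdot)^{1/2}$ is 1-Lipschitz for the Cameron–Martin norm. Hence $\Lambda$ is $\sqrt{HK}$-Lipschitz. A $\sigma$-Lipschitz functional of Brownian motion differs from its mean by more than $x$ with probability at most $2e^{-x^2/2\sigma^2}$ (Ledoux, 2001). So

$$P(|\Lambda-E\Lambda|>K^{3/4})\le2\exp(-\sqrt K/2H).\tag{4.9}$$

*Step 3: a change of time.* The boxes of $\mathcal B_\tau\cap\mathcal R_\varepsilon$ are covered by $O(K^2)$ nonempty sets

$$\mathcal T_{j,z}=\{t\in\mathcal C_{\varepsilon_1}:|t_j-z|\le\varepsilon_1/2\},$$

where $0<j<K$, $z\in\varepsilon_1\mathbb Z$ and $|z-j|\ge\tau K-1$.

Fix $j$ and $z$. Let $\phi$ fix $0$ and $K$, send $z$ to $j$, and be linear in between. Its slopes $\sigma_1=j/z$ and $\sigma_2=(K-j)/(K-z)$ lie in $[\varepsilon_1/2,2/\varepsilon_1]$. So $\phi$ maps $\mathcal T_{j,z}$ into $\mathcal C_{\varepsilon_2}$. The formula

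$$W_{j,z}(\phi(x))=\int_0^x\sqrt{\phi'}\,dW$$

defines another Brownian motion on $[0,K]$.

Every block other than the $j$th and the $(j+1)$st lies on one side of $z$. It therefore contributes equally to $Q(t,W)$ and to $Q(\phi(t),W_{j,z})$. So $Q(\phi(t),W_{j,z})\ge Q(t,W)-o_P(K)$, uniformly in $j$, $z$ and $t$.

The change of variables multiplies $\prod_l\Delta_l^{-1/2}\,dt$ by

$$\sigma_1^{j/2}\sigma_2^{(K-j)/2}e^{O(1)}=\exp\{\tfrac K2\,\mathrm{kl}(j/K,z/K)+O(1)\}\ge e^{\tau^2K-O(1)},$$

where the last step is Pinsker's inequality. Hence

$$\Psi(\mathcal T_{j,z},W)\le\exp\{\Lambda(W_{j,z})-\tau^2K+o_P(K)\}.$$

By (4.9), with probability tending to one, $\Lambda(W_{j,z})\le\Lambda(W)+2K^{3/4}$ for all $j$ and $z$. Sum over $j$ and $z$, and apply (4.8) to both sides. □

**Proposition 4.1.** *Assume (4.1). With high probability, $\langle\sum_Be_B\rangle\le CK$ and $\langle D_\gamma\rangle=o(K)$. Moreover $\Pi(\mathcal B_\tau)\to0$ in probability for every $\tau>0$.*

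*Proof.* The first claim follows from Lemma 4.1 and (4.5).

For $\lambda>0$, Lemma 4.3, (4.3) and (4.5) give, with high probability,

$$\Pi(D_\gamma>4\lambda K)\le e^{-K}+e^{-2\lambda K+\lambda K+o(K)}.$$

Since $D_\gamma\le Cn$, we get $\langle D_\gamma\rangle\le5\lambda K$. Letting $\lambda$ tend to zero slowly proves the second claim.

For the third, let $\tau<1$ and $\lambda=\tau^2/4$. We claim that $(\mathcal B_{2\tau})^\lambda\subset\mathcal B_\tau$. If $t_j-j\ge2\tau K$, then the first unchanged index $j'\ge j$ has $j'\le j+\lambda K$, so $t_{j'}-j'\ge\tau K$. The other sign is symmetric. By Lemmas 4.3 and 4.4, with probability tending to one,

$$\Phi(\mathcal B_{2\tau}\cap\mathcal A)\le e^{-\tau^2K/4}\,\Phi(\mathcal R_{\varepsilon'}).$$

Now use (4.5), and (4.3) with $\varepsilon'$ in place of $\varepsilon$. □

## 5. The risk for a Lipschitz response function

We can now evaluate both sides of Lemma 3.1. Let $g$ be continuous on $[0,1]$, and let $g_B$ be its value at the last design point of $B$.

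We start with the right side. Let $F$ be the distribution function on $[0,1]$ with density proportional to $v^{2\alpha-1}$. Then $u_i/K=F(x_i)+o(1)$ uniformly in $i$, and $F^{-1}$ is uniformly continuous. So the last claim of Proposition 4.1 gives

$$\frac1K\,E\sum_\gamma\Pi(\gamma)\sum_{B\in\gamma}g_B\longrightarrow\int g\,dF.\tag{5.1}$$

For the left side we restrict to the high probability event of Proposition 4.1. Each of the $n$ summands is bounded, so this changes the expectation by $o(1)$. On that event (3.2) gives

$$\sum_i\langle(\eta_i-\theta_i)^2\rangle_i\le C\Big\langle\sum_Be_B+D_\gamma\Big\rangle=O(K).\tag{5.2}$$

Suppose that $i\in B$ and $|\theta_i-\bar\theta_B|=\omega$. The Lipschitz condition forces $B$ to contain at least $n\omega/C$ points at which $\theta$ differs from $\bar\theta_B$ by at least $\omega/2$. So $\omega^3\le CD_B/n$, and

$$\max_i\langle(\eta_i-\theta_i)^2\rangle_i\le C\rho^2+C(\langle D_\gamma\rangle/n)^{2/3}\longrightarrow0.\tag{5.3}$$

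Thus $q_i(1-q_i)=v(x_i)(1+o(1))$ uniformly in $i$. Also (3.1), (5.2) and (5.3) give

$$\sum_i(\delta_i-q_i)^2\le C\max_iV_i\sum_iV_i=o(K).\tag{5.4}$$

Next let

$$b_i=\langle g_{B(i)}(\eta_i-\bar\theta_{B(i)})\rangle_i-g(x_i)(q_i-\theta_i),$$

and let $\omega_g$ be the modulus of continuity of $g$. At most $1/\lambda$ blocks have more than $\lambda n$ points, and $e_B\le C\log n$ on $G$. So by (3.2), for every $\lambda>0$,

$$\sum_ib_i^2\le C\Big\langle\sum_B\omega_g(\ell_B/n)^2e_B+D_\gamma\Big\rangle\le C\omega_g(\lambda)^2K+C\lambda^{-1}\log n+o(K).$$

Hence $\sum b_i^2=o(K)$. By (5.2) and the Cauchy–Schwarz inequality, the left side of Lemma 3.1 equals

$$E\sum_i\frac{g(x_i)(q_i-\theta_i)^2}{v(x_i)}+o(K).\tag{5.5}$$

**Theorem 5.1.** *Let $\theta:[0,1]\to(0,1)$ be Lipschitz, $v=\theta(1-\theta)$ and $\alpha\ge0$. Suppose that $k/n^{1/3}\to\infty$, $m/\log n\to\infty$ and $mk/n\to0$. Then the change points have limiting density proportional to $v^{2\alpha-1}$, in the sense of (5.1). For every continuous $g$,*

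$$\frac1{k+1}\,E\sum_{i=1}^ng(x_i)(\delta_i-\theta_i)^2\longrightarrow\frac{\int_0^1g\,v^{2\alpha}}{\int_0^1v^{2\alpha-1}}.$$

*In particular, for the stepwise Bayes estimator and every interval $J\subset[0,1]$,*

$$\frac1{k+1}\,E\sum_{x_i\in J}(\delta_i-\theta_i)^2\longrightarrow|J|\,\Big(\int_0^1\frac{dx}{\theta(x)(1-\theta(x))}\Big)^{-1}.$$

*Proof.* Equate (5.5) and (5.1) by means of Lemma 3.1. By (5.2) and (5.4) we may replace $q_i$ by $\delta_i$. Replacing $g$ by $gv$ then gives the first limit. For the second, put $\alpha=0$ and approximate the indicator of $J$ from above and below by continuous functions. □

## 6. Some examples

Under the conditions of Theorem 5.1, the total risk divided by $k+1$ tends to $\int v^{2\alpha}/\int v^{2\alpha-1}$. This is the mean of $v$ under the density proportional to $v^{2\alpha-1}$. So it is strictly increasing in $\alpha$ unless $v$ is constant.

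The Jeffreys prior, $\alpha=1/2$, spreads the change points uniformly and gives $\int v$. This is also the constant for sample proportions on $k+1$ blocks of equal size, whose total squared bias is $O(n/k^2)=o(k)$. The stepwise Bayes estimator gives the harmonic mean of $v$, which is smaller. Uniform heights give a larger constant. Table 1 shows the limits for two linear functions.

**Table 1.** *Limit of the risk divided by $k+1$*

| $\theta$ linear | stepwise Bayes | Jeffreys | uniform |
|---|---|---|---|
| from 0.25 to 0.75 | 0.228 | 0.229 | 0.231 |
| from 0.01 to 0.99 | 0.107 | 0.170 | 0.200 |

Our last example shows that, for $\alpha=0$, the condition $m/\log n\to\infty$ cannot be dropped. For smaller $m$, runs occur by chance, and the estimator spends its change points on them.

**Theorem 6.1.** *Let $\alpha=0$, $C_0>0$ and $0<b<1$. There is a Lipschitz $\theta:[0,1]\to(0,1)$ such that, whenever $2\le m\le C_0\log n$ and $k\le n^b$,*

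$$\liminf_n\ \frac1n\,E\sum_i(\delta_i-\theta_i)^2>0.$$

*Proof.* Let $\theta=1-a$ on $[0,1/3]$, and let it increase linearly from $1/4$ to $3/4$ on $[2/3,1]$. Interpolate linearly in between. Let $J$ be the last third of the design.

There is an absolute constant $C_2$ such that, with probability tending to one, every subinterval of $J$ with at least $C_2\log n$ points contains the pattern $010$. Put $N=\lceil(2C_2+3C_0)\log n\rceil$, and choose $a$ so small that $(1-a)^N\ge n^{-(1-b)/2}$. Then, with probability tending to one, the first third contains $k+1$ disjoint copies of the word made of a zero, $N$ ones and a zero. Assume these two events and $G$.

Since $m\ge2$, a stretch of consecutive runs cannot contain $010$. So such a stretch covers fewer than $C_2\log n$ points of $J$.

Suppose a partition has three blocks inside $J$ which are not runs. Take three successive ones, separated by $r_1$ and $r_2$ runs. Merging these three blocks and the runs between them frees $r_1+r_2+2$ change points and loses $r_1+r_2$ runs.

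One copy of the word lies within a single block, and that block is not a run. We have $(r_1+r_2+3)m\le N$. So the freed points can be used to cut $r_1+r_2+1$ runs of size $m$ out of this copy, leaving at least $m$ points on either side. The new partition is in $\Gamma(m,k)$ and has more runs than the old one.

Thus every partition kept by the estimator has at most three blocks which meet $J$ and are not runs. One of them covers at least $n/10$ points of $J$. Consequently

$$\sum_i\theta_i(\theta_i-\bar\theta_{B(i)})=\sum_i(\theta_i-\bar\theta_{B(i)})^2\ge n/C.$$

On $G$ we also have $|\sum_i\theta_i(\bar y_{B(i)}-\bar\theta_{B(i)})|\le\sum_B|S_B|\le(8nK\log n)^{1/2}=o(n)$. Averaging over the partitions gives $\sum\theta_i(\theta_i-\delta_i)\ge n/C$. The Cauchy–Schwarz inequality completes the proof. □

## 7. Final remarks

Under the conditions of Theorem 5.1, the risk in any subinterval is, to first order, the sum of the Bernoulli variances over the blocks that the posterior places there. This is the variance of sample proportions on a fixed partition with the same density of blocks. The prior on the heights affects the leading term only by moving the blocks, and it does so at every sample size in the sequence, even though each block typically holds a growing number of observations.

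For nonconstant $\theta$ our formula concerns the range $k\gg n^{1/3}$, where variance dominates bias. It compares estimators with the same $k$ and does not identify the best $k$. We have not found the constant when $k$ is of order $n^{1/3}$ or smaller, when $\theta$ has jumps, or when $\theta$ reaches $0$ or $1$. Nor have we found the risk at a single point.
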